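# A 7/3 Law for Sensor Placement in Neural Source Localization under Brain Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A point source of known power $P$ lies on a sphere in $\mathbb R^d$, $d\ge3$, which models the cortex. We may place $K$ sensors with power law response anywhere on a larger concentric sphere, which models the scalp. Each of $n$ measurements contains electronic noise of variance $\sigma^2$ and Gaussian background brain activity of power $\tau^2$. We determine, up to constants, the smallest minimax mean-squared localization error over all placements, for $K$ above a constant and signal-to-noise ratio above a logarithmic threshold. For $d=3$ and background activity that is white on the cortex, it is

$$\frac{\tau^2+\sigma^2/K}{nP}\left(\frac1{K^{7/3}}+\frac1{K\Lambda^2}+\frac1{\Lambda^4}\right),\qquad \Lambda=\log\left(e+\frac{K\tau^2}{\sigma^2}\right).$$

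With noiseless electronics the optimal rate is therefore $K^{-7/3}$. It is attained by packing the sensors along about $K^{1/3}$ great circles, while evenly spaced arrays cannot do better than $K^{-2}$. The converse holds for every array, however clustered, and rests on the Schur product theorem. The same rates hold for radial dipoles in a layered spherical head.

## 1 INTRODUCTION

The designer of an electroencephalography (EEG) system must decide how many sensors to use and where to put them. Barnes et al. (2026) studied the localization of a point source from $K$ sensors on a sphere with independent noise. They proved an asymptotic lower bound proportional to $1/(nK)$. For $d\le2(\alpha+1)$, where $\alpha$ is the decay exponent, they matched it near the center of the ball with uniformly distributed sensors. They left open the effect of spatially correlated "brain noise" and the problem of optimal placement.

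These two questions are linked. Background activity reaches the scalp through the same physics as the event of interest, so an array cannot average it away. The array has to resolve it spatially, and its ability to do so depends on its geometry. We answer both questions, up to constants, for a cortical source of known power in a spherical head.

Take $d=3$ and white cortical background activity. Once $K$ and the signal-to-noise ratio exceed the thresholds in Theorem 3, the best achievable risk is $(\tau^2+\sigma^2/K)/(nP)$ times a factor of the following order.

| Number of sensors | Factor |
|---|---|
| $K\le\Lambda^{3/2}$ | $K^{-7/3}$ |
| $\Lambda^{3/2}\le K\le\Lambda^2$ | $K^{-1}\Lambda^{-2}$ |
| $K\ge\Lambda^2$ | $\Lambda^{-4}$ |

The exponent $7/3$ has a simple interpretation. An array that isolates $K$ independent modes of spatial frequency $L$ collects Fisher information of order $KL^2$ on average. An even grid stops at its Nyquist frequency $L\approx K^{1/2}$. A ring of about $L$ sensors reaches frequency $L$, but only on a band of cortex of width $L^{-1/2}$. Covering the cortex takes $L^{1/2}$ rings, so $K$ sensors can reach $L\approx K^{2/3}$.

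The main difficulty is to show that no other arrangement does better. Clustered sensors can measure derivatives of high order, so counting dimensions does not bound the frequency. We write the high-frequency part of the sensor response as a mixture of products of simpler responses. We count dimensions for each factor and then multiply the resulting matrix inequalities.

The gain over uniform arrays is an idealized limit. We prove it when $\Lambda\gg\sqrt K$, which requires very quiet electronics. We also show that small random placement errors remove it, up to logarithms. We make no claim about its size on present hardware.

### 1.1 Relation to Prior Work

Mosher et al. (1993) evaluated Cramér-Rao bounds for dipoles numerically. Venkatesh and Grover (2017) and Xu and Coleman (2020) proved minimax lower bounds in one-dimensional models. Our power law response is that of Barnes et al. (2026), although our source ranges over a sphere and theirs over a ball.

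Modeling background activity by random sources goes back to de Munck et al. (1992). Grover and Venkatesh (2017) used spherical harmonics to study EEG sampling with such noise, and the cutoff at degree $\Lambda$ in Proposition 2 follows that viewpoint. Iivanainen et al. (2019) optimized arrays numerically and found that nonuniform sampling can help when sensors are few. For optimal design with correlated errors in linear regression, see Dette et al. (2013). We know of no earlier result giving the optimal localization rate over all placements under brain noise.

Mathematically, the converse is a Bernstein-type inequality for spans of shifted kernels. For separated centers on the sphere, such inequalities were proved by Mhaskar et al. (2010). The closest work without separation is Nielsen (2026). He disproved a proposed Bernstein inequality using about $L$ collinear shifts that produce frequency $L$ in a tube of width $L^{-1/2}$, and he sketched a version on a circle. Our single ring exhibits the same concentration, which is also familiar from highest-weight spherical harmonics. What we add is an array that exploits it at every source location, and a matching bound for all arrays.

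The product inequality in Lemma 2 is classical (Aronszajn, 1950). Schur products were used to prove lower bounds for arbitrary quadrature nodes by Vybíral (2020). Our estimator is built from pairwise tests as in Birgé (2006).

### 1.2 Paper Outline

Section 2 sets up the model. Section 3 proves a lower bound for all arrays and a stronger one for uniform arrays. Section 4 constructs an optimal array and estimator, with one estimate deferred to the appendix. Section 5 treats dipoles in a layered head, and Section 6 lists open questions.

## 2 TECHNICAL PRELIMINARIES

Fix $d\ge3$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$ with its uniform probability measure. An *array* $s=(s_1,\dots,s_K)$ consists of distinct points of $\mathbb S$. For a smooth function $f$ on $[-1,1]$, put

$$f[\theta]=\big(f(\langle s_i,\theta\rangle)\big)_i\in\mathbb R^K,\qquad \mathsf G_f=\big(f(\langle s_i,s_j\rangle)\big)_{i,j}.$$

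We use standard facts about spherical harmonics (Dai and Xu, 2013). The harmonics of degree $\ell$ form a space of dimension $N_\ell\asymp(1+\ell)^{d-2}$. Its reproducing kernel is $N_\ell p_\ell(\langle\cdot,\cdot\rangle)$, where $p_\ell$ is a polynomial of degree $\ell$ with $|p_\ell|\le p_\ell(1)=1$ on $[-1,1]$. Expanding $f=\sum_\ell\hat f(\ell)N_\ell p_\ell$ gives

$$\mathsf G_f=\sum_\ell\hat f(\ell)\mathsf H_\ell,\qquad \mathsf H_\ell\succeq0,\quad \operatorname{rank}\mathsf H_\ell\le N_\ell,\quad \mathsf{Tr}\,\mathsf H_\ell=KN_\ell, \tag{1}$$

where $\mathsf H_\ell=\mathsf G_{N_\ell p_\ell}$. If every $\hat f(\ell)$ is positive, then $\mathsf G_f\succ0$. Rodrigues' formula yields

$$\hat f(\ell)=\frac{c_d}{2^\ell\left(\frac{d-1}2\right)_\ell}\int_{-1}^1f^{(\ell)}(t)(1-t^2)^{\ell+\frac{d-3}2}\,dt, \tag{2}$$

where $c_d>0$ and $(\cdot)_\ell$ is the rising factorial. This formula also holds for $d=2$, where $\hat f(\ell)$ is the $\ell$th Fourier coefficient of $f(\cos\phi)$.

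**Lemma 1.** *Let $d\ge2$, $b>0$ and $f_{b,\eta}(t)=(\cosh\eta-t)^{-b}$. Uniformly for $\ell\ge0$ and $\eta$ in a compact subset of $(0,\infty)$,*

$$\hat f_{b,\eta}(\ell)\asymp e^{-\eta\ell}(1+\ell)^{b-d/2}.$$

*For fixed $\eta$, the ratio of the two sides is a positive constant plus $O(1/\ell)$.*

*Proof.* By (2), the coefficient equals

$$\frac{c_d\,(b)_\ell}{\left(\frac{d-1}2\right)_\ell}\int_{-1}^1\left(\frac{1-t^2}{2(\cosh\eta-t)}\right)^{\ell}f_{b,\eta}(t)(1-t^2)^{\frac{d-3}2}\,dt.$$

The expression raised to the power $\ell$ is $e^{-\eta}-(t-e^{-\eta})^2/(2(\cosh\eta-t))$. It has a unique nondegenerate maximum, at $t=e^{-\eta}$. Apply Laplace's method to the integral and Stirling's formula to the prefactor. □

For $\mathsf A\succ0$, let $\|x\|_{\mathsf A}^2=x^T\mathsf A^{-1}x$. If $\mathsf A\preceq\lambda\mathsf B$, then $\|x\|_{\mathsf B}\le\sqrt\lambda\|x\|_{\mathsf A}$. We write $\circ$ for the entrywise product.

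Given $\delta\in(0,1]$, let $(\theta,\theta')$ be uniform among pairs in $\mathbb S$ with $\|\theta-\theta'\|=\delta$, and put $\Delta f=f[\theta]-f[\theta']$. The Funk-Hecke formula gives

$$\begin{aligned}\mathbb E\,f[\theta]f[\theta]^T&=\sum_\ell\hat f(\ell)^2\mathsf H_\ell,\\ \mathbb E\,\Delta f\,\Delta f^T&=\sum_\ell2\big(1-p_\ell(1-\delta^2/2)\big)\hat f(\ell)^2\mathsf H_\ell\preceq\delta^2\sum_\ell\ell^2\hat f(\ell)^2\mathsf H_\ell.\end{aligned}\tag{3}$$

The last step uses Markov's polynomial inequality $|p_\ell'|\le\ell^2$.

**Lemma 2.** *(i) For $\mathsf A,\mathsf B\succ0$, we have $\|x\circ y\|_{\mathsf A\circ\mathsf B}\le\|x\|_{\mathsf A}\|y\|_{\mathsf B}$.*

*(ii) Suppose every $\hat g(\ell)$ is positive. If $\hat f(\ell)^2\le\lambda\hat g(\ell)$ for all $\ell$, then $\mathbb E\|f[\theta]\|_{\mathsf G_g}^2\le\lambda K$. If $\ell^2\hat f(\ell)^2\le\lambda\hat g(\ell)$ for all $\ell$, then $\mathbb E\|\Delta f\|^2_{\mathsf G_g}\le\lambda\delta^2K$.*

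*Proof.* The number $\|x\|_{\mathsf A}^2$ is the least $\lambda$ with $xx^T\preceq\lambda\mathsf A$. By the Schur product theorem, two such inequalities can be multiplied entrywise. This proves (i). For (ii), take the trace of (3) against $\mathsf G_g^{-1}$ and use (1). □

### 2.1 Sensor and Noise Models

The sensors are at $Rs_i$ and the source is at $r\theta$, where $\theta\in\mathbb S$ and $0<r<R$. With $h=\log(R/r)$, their squared distance is $2Rr(\cosh h-\langle s_i,\theta\rangle)$. Up to a factor that we absorb into $P$, power law decay with exponent $\alpha>0$ is therefore described by

$$k(t)=(\cosh h-t)^{-a},\qquad a=\alpha/2.$$

We observe $n\ge1$ independent copies of

$$Y=\sqrt P\,k[\theta]+Z,\qquad Z\sim\mathcal N(0,\Sigma),\qquad\Sigma=\tau^2\mathsf G_\nu+\sigma^2I_K, \tag{4}$$

where $\tau,\sigma\ge0$ are not both zero. Only $\theta$ is unknown. We assume that, for some $\kappa\ge0$, the brain noise kernel $\nu$ satisfies

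$$\hat\nu(\ell)\asymp\hat k(\ell)^2(1+\ell)^{-\kappa}\asymp e^{-2h\ell}(1+\ell)^{2a-d-\kappa}. \tag{5}$$

White activity on the cortex has covariance $\int k[x]k[x]^T\,dx$, so it corresponds to $\kappa=0$ by (3). Larger $\kappa$ describes smoother background activity.

The minimax risk of an array is

$$\mathcal R(s)=\inf_{\hat\theta}\sup_{\theta\in\mathbb S}\mathbb E\|\hat\theta-\theta\|^2.$$

Let $\Lambda=\log(e+K\tau^2/\sigma^2)$, with $\Lambda=\infty$ if $\sigma=0$. Let $\bar\tau^2=\tau^2+\sigma^2/K$. Our rate is

$$\mathcal E=\frac{\bar\tau^2}{nP\,D\,L^{2+\kappa}},\qquad D=\min\{K,\Lambda^{d-1}\},\qquad L=\min\{K^{2/d},\Lambda\}. \tag{6}$$

Here $D$ plays the role of the number of usable modes, and $L$ that of their frequency. For $d=3$ and $\kappa=0$, $\mathcal E$ has the order displayed in the abstract. For $\tau=0$, it is the familiar $\sigma^2/(nPK)$.

Unless stated otherwise, constants depend only on $d,\alpha,h,\kappa$ and the constants in (5).

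## 3 MINIMAX LOWER BOUNDS

The Kullback-Leibler divergence between the data at $\theta$ and at $\theta'$ is $nP\|\Delta k\|_\Sigma^2/2$. We bound it in two ways. The first bound uses brain noise alone and is the central step of the paper.

**Proposition 1.** *For every array and every $\delta\in(0,1]$, with probability at least $1/2$,*

$$\|\Delta k\|_{\mathsf G_\nu}^2\le C\delta^2K^{1+2(2+\kappa)/d}.$$

*Proof.* Put $q(t)=\cosh h-t$. Choose $\beta>0$ such that $\cosh(h+2\beta y)\le\cosh h+y$ for $0\le y\le2$. By Lemma 1, for each fixed $b>0$,

$$\widehat{(q+y)^{-b}}(\ell)\le Ce^{-(h+2\beta y)\ell}(1+\ell)^{b-d/2},\qquad0\le y\le2. \tag{7}$$

Fix an integer $M$ so large that

$$B:=\frac{Md}2\ge2a+1,\qquad\chi:=\frac{(M-1)d}4-1-\frac\kappa2>\frac M2.$$

This is possible because $d\ge3$. Define

$$g_v=(q+v)^{-d/2},\qquad\bar g_y=\frac1y\int_y^{2y}g_v\,dv.$$

Then $\bar g_y=y^{-d/2}\Phi(q/y)$, where $\Phi(x)=\int_1^2(x+v)^{-d/2}dv$. Substituting $x=q/y$ shows that

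$$k=c_M\int_0^\infty\bar g_y^{\,M}\,y^{B-a-1}\,dy,\qquad c_M^{-1}=\int_0^\infty\Phi(x)^Mx^{a-1}dx<\infty. \tag{8}$$

Set $y_0=K^{-2/d}$. Write $k=k_{\rm lo}+k_{\rm hi}$, where $k_{\rm lo}$ is the part of (8) with $y\ge y_0$.

*Low frequencies.* All $t$-derivatives of $g_v$ are positive and decrease in $v$. Hence $0\le\partial_t^\ell\bar g_y^{\,M}\le\partial_t^\ell(q+y)^{-B}$. For $y\ge y_0$, write $y=y_0/2+v$, so that $y\le2v$. This gives

$$0\le k_{\rm lo}^{(\ell)}\le C\,\partial_t^\ell\int_0^\infty(q+y_0/2+v)^{-B}v^{B-a-1}dv=C'\,\partial_t^\ell(q+y_0/2)^{-a}.$$

By (2) and (7), $0\le\hat k_{\rm lo}(\ell)\le Ce^{-\beta y_0\ell}\hat k(\ell)$. Thus $\ell^2\hat k_{\rm lo}(\ell)^2\le Cy_0^{-2-\kappa}\hat\nu(\ell)$. Lemma 2(ii) and Markov's inequality show that, with probability at least $3/4$,

$$\|\Delta k_{\rm lo}\|_{\mathsf G_\nu}\le C\delta\sqrt K\,y_0^{-1-\kappa/2}. \tag{9}$$

*One factor.* For $j\ge1$, let $y_j=2^{-j}y_0$ and $\eta_j=2h+2\beta y_j$. Let $\mathsf A_j=\mathsf G_{f_{d/2,\eta_j}}$. The coefficients of $f_{d/2,\eta_j}$ have order $e^{-\eta_j\ell}$. For $v\in[y_j,4y_j]$, (7) gives $\hat g_v(\ell)^2\le Ce^{-2\beta y_j\ell}e^{-\eta_j\ell}$. By Lemma 2(ii), the variable

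$$X_j=\frac1{y_j}\int_{y_j}^{4y_j}\Big(\|g_v[\theta]\|_{\mathsf A_j}+\|g_v[\theta']\|_{\mathsf A_j}+\frac{y_j}\delta\|\Delta g_v\|_{\mathsf A_j}\Big)dv$$

satisfies $\mathbb EX_j\le C\sqrt K$. Markov's inequality and a union bound show that, with probability at least $3/4$,

$$X_j\le C2^{j/2}\sqrt K\qquad\text{for all }j\ge1. \tag{10}$$

*Multiplying the factors.* Let $y\in[y_j,2y_j]$, $x=\bar g_y[\theta]$ and $x'=\bar g_y[\theta']$. The vectors $x$, $x'$ and $(y_j/\delta)(x-x')$ all have $\mathsf A_j$-norm at most $X_j$. Expand

$$x^{\circ M}-x'^{\circ M}=\sum_{i=0}^{M-1}x^{\circ i}\circ(x-x')\circ x'^{\circ(M-1-i)}.$$

Lemma 2(i) then gives

$$\|\Delta(\bar g_y^{\,M})\|_{\mathsf A_j^{\circ M}}\le M\delta\,y_j^{-1}X_j^M. \tag{11}$$

The matrix $\mathsf A_j^{\circ M}$ equals $\mathsf G_{f_{B,\eta_j}}$. By Lemma 1 and (5),

$$\frac{\hat f_{B,\eta_j}(\ell)}{\hat\nu(\ell)}\le Ce^{-2\beta y_j\ell}(1+\ell)^{B+d/2-2a+\kappa}\le Cy_j^{-(B+d/2-2a+\kappa)}.$$

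So replacing the norm in (11) by $\|\cdot\|_{\mathsf G_\nu}$ costs at most the square root of the right side. Integration over $[y_j,2y_j]$ in (8) contributes a factor $Cy_j^{B-a}$. The total power of $y_j$ is

$$B-a-1-\tfrac12(B+d/2-2a+\kappa)=\chi.$$

On the event (10), we conclude that

$$\|\Delta k_{\rm hi}\|_{\mathsf G_\nu}\le C\delta\sum_{j\ge1}y_j^\chi X_j^M\le C\delta K^{M/2}y_0^\chi\sum_{j\ge1}2^{j(M/2-\chi)}\le C\delta\sqrt K\,y_0^{-1-\kappa/2}.$$

The last step uses $y_0^{d/4}=K^{-1/2}$. Together with (9), this proves the claim. □

The second bound accounts for the frequencies hidden by electronic noise.

**Proposition 2.** *If $\sigma>0$, then every array satisfies $\mathbb E\|\Delta k\|_\Sigma^2\le C\delta^2D\Lambda^{2+\kappa}/\bar\tau^2$.*

*Proof.* Let $t_\ell=\hat\nu(\ell)\mathsf{Tr}(\Sigma^{-1}\mathsf H_\ell)$. By (3) and (5),

$$\mathbb E\|\Delta k\|_\Sigma^2\le C\delta^2\sum_\ell(1+\ell)^{2+\kappa}t_\ell.$$

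From (1) and (4) we have

$$\tau^2\sum_\ell t_\ell\le K,\qquad\tau^2t_\ell\le N_\ell,\qquad t_\ell\le\frac{KN_\ell\hat\nu(\ell)}{\sigma^2}.$$

The middle inequality holds because $\tau^2\hat\nu(\ell)\mathsf H_\ell\preceq\Sigma$ and $\mathsf H_\ell$ has rank at most $N_\ell$.

If $K\tau^2\le\sigma^2$, the last inequality bounds the weighted sum by $CK/\sigma^2$, which suffices. Otherwise, split the sum at $\ell=\Lambda/h$. The first two inequalities bound the lower part by $CD\Lambda^{2+\kappa}/\tau^2$. The last bounds the upper part by $CKe^{-\Lambda}/\sigma^2\le C/\tau^2$. □

**Theorem 1.** *Under (4) and (5), every array of $K$ sensors satisfies, for every $n\ge1$,*

$$\mathcal R(s)\ge c\min\{1,\mathcal E\}.$$

*Proof.* For each $\delta\in(0,1]$ there is a pair at distance $\delta$ with $nP\|\Delta k\|_\Sigma^2\le C\delta^2/\mathcal E$. If $\Lambda\le2K^{2/d}$, this follows from Proposition 2. Otherwise $K\tau^2\ge\sigma^2$, $D=K$ and $L=K^{2/d}$, and it follows from Proposition 1 and $\Sigma\succeq\tau^2\mathsf G_\nu$.

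Take $\delta^2=\min\{1,\mathcal E\}$. The two data distributions then have bounded Kullback-Leibler divergence. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives $\mathcal R(s)\ge c\delta^2$. □

Uniform arrays obey a stronger bound, even when $\sigma=0$.

**Theorem 2.** *Assume (4) and (5), with $\tau>0$ and $K\ge2$. The bound*

$$\mathcal R(s)\ge c\min\left\{1,\frac{\tau^2}{nPKm^{2+\kappa}}\right\}$$

*holds in each of the following cases, with $c$ also depending on $c_0$ or $C_0$.*

*(i) It holds with $m=K^{1/(d-1)}$ if $\|s_i-s_j\|\ge c_0K^{-1/(d-1)}$ for all $i\ne j$.*

*(ii) It holds with $m=K^{1/(d-1)}\log K$, with probability at least $1-1/K$, if the $s_i$ are drawn once and independently from densities bounded by $K^{C_0}$.*

*Proof.* It is enough to show that $\mathsf G_\nu\succeq e^{-Cm}I_K$. Indeed, then $\Sigma\succeq\frac12\tau^2(\mathsf G_\nu+e^{-Cm}I_K)$. Proposition 2, applied to this smaller covariance, gives $\mathbb E\|\Delta k\|_\Sigma^2\le C\delta^2Km^{2+\kappa}/\tau^2$, and the two-point bound applies.

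Let $\ell_0=\lceil C_1K^{1/(d-1)}\rceil$ with $C_1$ large. By (5),

$$\sum_{\ell\le d\ell_0}\mathsf H_\ell\preceq e^{C\ell_0}\mathsf G_\nu. \tag{12}$$

(Case (i)): Define a polynomial $Q$ of degree at most $d\ell_0$ by

$$Q(\cos\phi)=\left(\frac{\sin(\ell_0\phi/2)}{\ell_0\sin(\phi/2)}\right)^{2d}.$$

The matrix $\mathsf G_Q$ has unit diagonal, and its other entries lie between $0$ and $(2/(\ell_0\|s_i-s_j\|))^{2d}$. By a packing bound, its off-diagonal row sums are at most $1/2$ when $C_1$ is large. So $\mathsf G_Q\succeq I_K/2$. Since $|\hat Q(\ell)|\le1$, the claim follows from (12).

(Case (ii)): The polynomials of degree at most $\ell_0$ on $\mathbb S$ form a space of dimension at least $K$. For each $i$, choose such a polynomial $Q_i$ that depends only on the other sensors, vanishes at all of them, and has $\max_{\mathbb S}|Q_i|=1$.

A trigonometric polynomial of degree at most $\ell_0$ with maximum modulus one has modulus at most $\varepsilon^{2\ell_0}$ on a set of length at most $C\varepsilon$ (Nazarov, 1993). Apply this on the great circles through a maximum point of $|Q_i|$. It follows that $\{|Q_i|\le\varepsilon^{2\ell_0}\}$ has measure at most $C\varepsilon$ in $\mathbb S$.

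Take $\varepsilon=cK^{-C_0-2}$. With probability at least $1-1/K$, we have $|Q_i(s_i)|>\varepsilon^{2\ell_0}$ for all $i$. For every $w\in\mathbb R^K$, the reproducing property and Cauchy-Schwarz then give

$$\varepsilon^{4\ell_0}w_i^2\le\Big(\sum_jw_jQ_i(s_j)\Big)^2\le\sum_{\ell\le\ell_0}w^T\mathsf H_\ell w.$$

Sum over $i$ and use (12). □

**Remark 1.** Case (ii) includes uniformly random sensors. It also includes any array whose sensors are independently displaced, uniformly within caps of radius $K^{-C}$. A polynomial gain over uniform arrays therefore requires very accurate placement.

## 4 ACHIEVABLE MINIMAX RATES

We place the sensors on great circles, chosen so that every point of the cortex lies near circles running in many directions. Write $\Pi_E$ for the orthogonal projection onto a plane $E$ through the origin.

**Lemma 3.** *There is $\omega_0>0$ with the following property. For $0<\varepsilon\le\omega\le\omega_0$, there is a family $\mathcal F$ of at most $C(\varepsilon\omega)^{-(d-2)}$ planes such that any distinct $\theta,\theta'\in\mathbb S$ admit a subfamily $\mathcal F'$, of size $\asymp\omega^{-(d-2)}$, satisfying:*

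*(a) $\|\Pi_E-\Pi_{E'}\|\ge\varepsilon$ for distinct $E,E'\in\mathcal F'$;*

*(b) $\operatorname{dist}(\theta,E)\le\varepsilon$ for $E\in\mathcal F'$;*

*(c) for $E\in\mathcal F'$, the vectors $\Pi_E\theta$ and $\Pi_E\theta'$ are nonzero and make an angle of at least $c\|\theta-\theta'\|$.*

*Proof.* Take an $\omega$-net of the unit sphere of each coordinate hyperplane. For each point $x$ of these nets, take an $\varepsilon$-net of $\mathbb S\cap x^\perp$. Let $\mathcal F$ consist of the planes spanned by $x$ and a point of its net. Nets of minimal size give the stated count.

Let $\theta,v$ be orthonormal. Choose a coordinate $j$ with $|\theta_j|\ge d^{-1/2}$. The vector $v-(v_j/\theta_j)\theta$ lies in the $j$th hyperplane and has norm between $1$ and $\sqrt{1+d}$. Choose $x$ within $\omega$ of its direction. One of the planes through $x$, say $E(v)$, is within $\varepsilon$ of $\theta$. It is then within $C\omega$ of $v$, so

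$$\|\Pi_{E(v)}-\theta\theta^T-vv^T\|\le C\omega. \tag{13}$$

Write $\theta'=\theta\cos\psi+v_0\sin\psi$, where $v_0\perp\theta$ is a unit vector and $0<\psi\le\pi$. Let $v$ range over a maximal $C_1\omega$-separated set of unit vectors orthogonal to $\theta$ and within $1/4$ of $v_0$. Let $\mathcal F'$ consist of the planes $E(v)$. Property (b) holds by construction. For large $C_1$, (13) gives (a) and the size of $\mathcal F'$.

For (c), let $e_1,e_2$ be an orthonormal basis of $E(v)$ with $e_1$ in the direction of $\Pi_{E(v)}\theta$. Then $e_2\perp\theta$, $e_1=\theta+O(\omega)$ and $e_2=\pm v+O(\omega)$. For small $\omega_0$, this gives $|\langle\theta',e_2\rangle|\ge\frac12\sin\psi$, which proves (c) when $\psi\le3\pi/4$. When $\psi>3\pi/4$, we have $\langle\theta',e_1\rangle<0$, and the angle exceeds $\pi/2$. □

**The array.** Set

$$F=\max\{F_0,\lfloor c_1L\rfloor\},\qquad J=\min\{F^{(d-2)/2},\,c_2KF^{-d/2}\}.$$

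Take $\mathcal F$ from Lemma 3 with $\varepsilon=F^{-1/2}$ and $\omega=J^{-1/(d-2)}\ge\varepsilon$. On each circle $E\cap\mathbb S$, $E\in\mathcal F$, put $m=\lfloor K/|\mathcal F|\rfloor$ equally spaced sensors. Rotate each set within its circle so that all sensors are distinct. Put any remaining sensors anywhere.

The constants are chosen as follows. Since $|\mathcal F|\le CJF^{(d-2)/2}$, a small $c_2$ gives $m\ge5F$. Next take $c_1\le1/(5h)$ small, the integer $F_0\ge2/h$ large, and $K\ge K_0$ with $K_0$ large. These choices ensure $\omega\le\omega_0$. We record that

$$F\asymp L,\qquad JF^{d/2}\asymp D,\qquad m\ge\frac{cK}{F^{d-2}},\qquad\frac{\sigma^2e^{5hF}}K\le C\bar\tau^2. \tag{14}$$

The second relation uses $\min\{L^{d-1},K\}=D$. The last uses $e^{5hF}\le Ce^\Lambda$ when $\sigma>0$.

Parametrize each circle by arc length as $s_E(\phi)$. Its Fourier modes have responses

$$u_{E,\ell}(x)=\frac1{2\pi}\int_0^{2\pi}k(\langle s_E(\phi),x\rangle)e^{i\ell\phi}d\phi,\qquad\|x\|\le1.$$

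**Lemma 4.** *If $\Pi_Ex=\rho\,s_E(\varphi)$ with $\rho\ge0$, then $u_{E,\ell}(x)=b_\ell(\rho)e^{i\ell\varphi}$ with $b_\ell(\rho)\ge0$. Moreover,*

$$|u_{E,\ell}|+\|\nabla u_{E,\ell}\|\le Ce^{-h|\ell|}(1+|\ell|)^a.$$

*If $\rho\ge1-1/F$ and $F\le\ell\le2F$, then $b_\ell(\rho)\ge ce^{-h\ell}F^{a-1}$.*

*Proof.* The number $b_\ell(\rho)$ is a Fourier coefficient of $k(\rho\cos\phi)$. The Taylor coefficients of $k$ and the Fourier coefficients of the powers of $\cos\phi$ are nonnegative. By Lemma 1 with $d=2$,

$$0\le b_\ell(\rho)\le b_\ell(1)\le Ce^{-h|\ell|}(1+|\ell|)^{a-1}.$$

Differentiation in $x$ produces a bounded combination of the modes $\ell\pm1$, with $a$ replaced by $a+1$. This gives the gradient bound. Finally, $k(\rho t)=\rho^{-a}f_{a,\eta}(t)$, where $\cosh\eta=\rho^{-1}\cosh h$. If $\rho\ge1-1/F$, then $h\le\eta\le h+C/F$, and Lemma 1 gives the lower bound. □

We now combine these modes into a filter that separates two given locations.

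**Proposition 3.** *Let $K\ge K_0$ and $\Gamma=(DL^\kappa)^{1/2}$. For the array above and any distinct $\theta,\theta'\in\mathbb S$, there is $w\in\mathbb R^K$ with $\sum_iw_i=0$ such that $u(x)=w^Tk[x]$ satisfies:*

*(i) $w^T\Sigma w\le C\bar\tau^2$;*

*(ii) $u$ is $C\Gamma L$-Lipschitz on $\mathbb S$;*

*(iii) $u(\theta)-u(\theta')\ge c\Gamma\min\{1,L\|\theta-\theta'\|\}$.*

*Proof.* Put $\delta=\|\theta-\theta'\|$, and take $\mathcal F'$ from Lemma 3. Let $(\rho_E,\varphi_E)$ and $(\rho'_E,\varphi'_E)$ be the polar coordinates of $\Pi_E\theta$ and $\Pi_E\theta'$. For $E\in\mathcal F'$ and $F\le\ell\le2F$, set

$$\xi_{E,\ell}=e^{-i\ell\varphi_E}-e^{-i\ell\varphi_E'},\qquad W_E(\phi)=\sum_{\ell=F}^{2F}\xi_{E,\ell}\,e^{h\ell}e^{i\ell\phi}.$$

For $|\psi|\le\pi$, we have $\sum_{\ell=F}^{2F}(1-\cos\ell\psi)\ge cF\min\{1,F^2\psi^2\}$. So Lemma 3(c) and Cauchy-Schwarz give

$$\|\xi\|\ge c\sqrt{JF}\min\{1,F\delta\},\qquad\|\xi\|_1\le C\sqrt{JF}\,\|\xi\|. \tag{15}$$

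*Continuous circles.* Let $\mu$ be the complex measure that carries $W_E(\phi)\,d\phi/2\pi$ on each circle of $\mathcal F'$. Its response is

$$U(x)=\int k(\langle s,x\rangle)\,d\mu(s)=\sum_{E,\ell}\xi_{E,\ell}e^{h\ell}u_{E,\ell}(x).$$

Lemma 3(b) gives $\rho_E\ge1-1/F$. By Lemma 4, $\|\nabla U\|\le CF^a\|\xi\|_1$ and

$$\operatorname{Re}\big(U(\theta)-U(\theta')\big)=\frac12\sum_{E,\ell}e^{h\ell}\big(b_\ell(\rho_E)+b_\ell(\rho'_E)\big)|\xi_{E,\ell}|^2\ge cF^{a-1}\|\xi\|^2. \tag{16}$$

Write $V_f(\mu)=\iint f(\langle s,s'\rangle)\,d\mu(s)\,d\bar\mu(s')$, and let $\gamma_0=2a-d/2-\kappa$. Appendix A shows that the separation in Lemma 3(a) implies

$$V_\nu(\mu)\le CF^{\gamma_0-1}\|\xi\|^2. \tag{17}$$

*Discrete circles.* Let $\mu'$ give mass $W_E(\phi)/m$ to each sensor $s_E(\phi)$ assigned to a circle of $\mathcal F'$. Let $U'$ be its response. The total mass is zero, since $0<\ell<m$.

Sampling adds to each $u_{E,\ell}$ the modes $u_{E,\ell+jm}$, $j\ne0$, with coefficients of modulus one. These frequencies satisfy $|\ell+jm|\ge3F$. By Lemma 4 and (15),

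$$|U'-U|+\|\nabla(U'-U)\|\le Ce^{2hF}e^{-3hF}F^a\|\xi\|_1\le Ce^{-hF/2}\|\xi\|. \tag{18}$$

Since $\hat\nu\le C\hat k^2$, we also have $V_\nu(\mu'-\mu)\le C\|U'-U\|_{L^2(\mathbb S)}^2$. Hence (17) holds for $\mu'$, and the gradient bound holds for $U'$.

By (18), replacing $U$ by $U'$ changes the left side of (16) by at most $Ce^{-hF/2}\|\xi\|\delta$. By (15), this is less than half the right side when $F_0$ is large.

*Normalization.* Let $w$ be the vector of masses of $\operatorname{Re}\mu'$, divided by $F^{(\gamma_0-1)/2}\|\xi\|$. Then (17), the discrete Parseval identity and (14) give

$$w^T\mathsf G_\nu w\le C,\qquad\|w\|^2\le\frac{e^{4hF}F^{1-\gamma_0}}m\le\frac{Ce^{5hF}}K. \tag{19}$$

With (14), this proves (i). Put $\Gamma_F=J^{1/2}F^{d/4+\kappa/2}$. From (15), (16) and the gradient bound,

$$\|\nabla u\|\le C\Gamma_FF,\qquad u(\theta)-u(\theta')\ge c\Gamma_F\min\{1,F\delta\}. \tag{20}$$

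The constants in (19) and (20) do not depend on $F_0$. Since $\Gamma_F\asymp\Gamma$ and $F\asymp L$, (ii) and (iii) follow. □

**Theorem 3.** *Assume (4) and (5). There are constants $K_0$ and $C_*$ such that, if $K\ge K_0$ and*

$$S:=\frac{nPDL^\kappa}{\bar\tau^2}\ge C_*\log(eL), \tag{21}$$

*then the array above has risk at most $C\mathcal E$. Consequently, under these conditions,*

$$\inf_s\mathcal R(s)\asymp\frac{\tau^2+\sigma^2/K}{nP\,\min\{K,\Lambda^{d-1}\}\,\min\{K^{2/d},\Lambda\}^{2+\kappa}}.$$

*Proof.* Note that $L^2\mathcal E=1/S$ is small. Let $\mathcal T$ be a maximal $\sqrt{\mathcal E}$-separated subset of $\mathbb S$, and let $\bar Y$ be the sample mean.

For each unordered pair in $\mathcal T$, fix $w$ and $u$ from Proposition 3. The point of the pair whose $u$-value is nearer to $w^T\bar Y/\sqrt P$ *beats* the other, with ties broken in a fixed way. Let $T(x)$ be the largest distance from $x$ to a point that beats it, or zero if there is none. Let $\hat\theta$ minimize $T$ over $\mathcal T$.

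Choose $\theta^*\in\mathcal T$ within $\sqrt{\mathcal E}$ of the true location $\theta$. If $\hat\theta\ne\theta^*$, one of them beats the other. Therefore

$$\|\hat\theta-\theta^*\|\le\max\{T(\hat\theta),T(\theta^*)\}=T(\theta^*).$$

Consider the comparison of $\theta^*$ with a point $x\in\mathcal T$ at distance $\delta_x$. The statistic is Gaussian. By Proposition 3, its mean is within $C\Gamma L\sqrt{\mathcal E}$ of $u(\theta^*)$, and its variance is at most $C\bar\tau^2/(nP)=C\Gamma^2L^2\mathcal E$.

Suppose $\delta_x\ge C_2\sqrt{\mathcal E}$. For large $C_2$ and $C_*$, the mean is within $\frac14|u(x)-u(\theta^*)|$ of $u(\theta^*)$. Hence

$$\Pr(x\text{ beats }\theta^*)\le\exp\big(-c\min\{S,\delta_x^2/\mathcal E\}\big).$$

For $t\ge1$, at most $Ct^{d-1}$ points of $\mathcal T$ lie within $t\sqrt{\mathcal E}$ of $\theta^*$. It follows that

$$\mathbb E\,T(\theta^*)^2\le C_2^2\mathcal E+\sum_x\delta_x^2e^{-c\delta_x^2/\mathcal E}+4|\mathcal T|e^{-cS}\le C\mathcal E\left(1+(L^2S)^{(d+1)/2}e^{-cS}\right).$$

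By (21), this is at most $C\mathcal E$. Theorem 1 supplies the matching lower bound. □

**Remark 2.** Since $D\ge L$, condition (21) holds whenever $nP\ge C_*\bar\tau^2$. For fixed $P,\tau,\sigma$, it also holds for all large $K$, even with one measurement.

**Remark 3.** Take $\sigma=\kappa=0$ and $nP\ge C_*\tau^2$. The optimal exponent of $1/K$ is $1+4/d$, while evenly spaced arrays have exponent at most $1+2/(d-1)$. The first is larger for every $d\ge3$. In three dimensions, even spacing loses a factor of at least $cK^{1/3}$.

## 5 A LAYERED HEAD MODEL

Let $d=3$, and let the head consist of a ball and finitely many concentric shells with known positive conductivities $\varsigma_1,\varsigma_2,\dots$. The source is a radial current dipole at $r\theta$, strictly inside the innermost ball. The background is a white field of radial dipoles on the same sphere. Each electrode has independent electronic noise, and only differences between electrodes are recorded.

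**Theorem 4.** *Theorems 1, 2 and 3 hold in this model with $d=3$ and $\kappa=0$. The constants now depend on the radii and conductivities.*

*Proof.* The scalp potential has the form $\tilde k(\langle s,\theta\rangle)$. By reciprocity, its coefficient of degree $\ell\ge1$ is a fixed multiple of $v_\ell'(r)/v_\ell'(R)$. Here $v_\ell$ is the solution, regular at zero, of

$$(\varsigma\rho^2v_\ell')'=\ell(\ell+1)\varsigma v_\ell.$$

The equation keeps $v_\ell$ and $v_\ell'$ positive, so this ratio is positive.

In layer $j$, write $v_\ell=A_j\rho^\ell+B_j\rho^{-\ell-1}$, with $A_1=1$ and $B_1=0$. Both $v_\ell$ and $\varsigma v_\ell'$ are continuous at each interface $R_j$. By induction on $j$,

$$A_{j+1}=A_j\left(\frac{1+\varsigma_j/\varsigma_{j+1}}2+O(1/\ell)\right),\qquad B_{j+1}=O(R_j^{2\ell+1}).$$

The coefficient is therefore $ce^{-h\ell}(1+O(1/\ell))$.

Let $k$ be the power law with $a=3/2$. Potential differences do not depend on the degree-zero coefficient of $\tilde k$, so we may choose it to be positive. By Lemma 1, after rescaling,

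$$\tilde k=k+k_1,\qquad|\hat k_1(\ell)|\le\frac{C\hat k(\ell)}{1+\ell}.$$

The background noise satisfies (5) with $\kappa=0$.

*Lower bounds.* Give the estimator all $K$ potentials. The proof of Proposition 2 applies unchanged to $\tilde k$. Lemma 2(ii) gives $\mathbb E\|\Delta k_1\|_{\mathsf G_\nu}^2\le C\delta^2K$, so Proposition 1 holds for $\tilde k$ with probability at least $1/4$. Theorems 1 and 2 follow as before.

*Upper bound.* The weights in Proposition 3 sum to zero, so they use only potential differences. Their response is now $u+g$, where $g(x)=w^Tk_1[x]$. Let $u_\ell$ and $g_\ell$ denote the components of degree $\ell$. By (19),

$$\sum_\ell\|u_\ell\|_2^2\le C,\qquad\|u_\ell\|_2\le\hat k(\ell)\sqrt{N_\ell}\,\|w\|_1\le C\sqrt{1+\ell}\;e^{-h(\ell-5F/2)}.$$

Also $\|g_\ell\|_2\le C\|u_\ell\|_2/(1+\ell)$. On the two-dimensional sphere, the addition theorem gives $\|g_\ell\|_\infty\le C(1+\ell)^{1/2}\|g_\ell\|_2$ and $\|\nabla g_\ell\|_\infty\le C(1+\ell)^{3/2}\|g_\ell\|_2$.

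Sum these bounds, using Cauchy-Schwarz for $\ell\le3F$ and the exponential estimate for $\ell>3F$. We obtain $\|g\|_\infty\le C\sqrt{\log F}$ and $\|\nabla g\|_\infty\le CF$. Hence

$$|g(\theta)-g(\theta')|\le C\sqrt{\log F}\,\min\{1,F\|\theta-\theta'\|\}.$$

Since $\Gamma_F\ge F^{3/4}$, the bounds (20) hold on $\mathbb S$ for $u+g$ once $F_0$ is large enough. The proof of Theorem 3 now applies. □

## 6 CONCLUSIONS

Under brain noise, sensor geometry can change the exponent of the localization error. For a source of known power and white background activity on a spherical cortex in three dimensions, the best exponent without electronic noise is $7/3$. Arrays of great circles attain it, and evenly spaced arrays do not. Electronic noise limits the usable frequency to order $\Lambda$ and eventually makes the return on additional sensors logarithmic.

Three questions remain: (i) finding the sharp constants, which would show whether rings help at practical sensor counts; (ii) treating a folded cortex and unknown dipole moments; (iii) determining the best risk at a prescribed placement tolerance, between the exact placement of Theorem 3 and the random displacement of Theorem 2.

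## Appendix

## A BRAIN NOISE ON SEPARATED CIRCLES

We prove (17) by a Carleson measure argument on the unit sphere of $\mathbb C^d$.

The measure $\mu$ has only frequencies $\ell\ge F$ on each circle, so it annihilates polynomials of degree less than $F$. Thus $V_f(\mu)=\sum_{\ell\ge F}\hat f(\ell)\|\mu_\ell\|_2^2$, where $\mu_\ell$ is its harmonic component of degree $\ell$.

Fix an integer $\gamma>\max\{\gamma_0,d^2+1\}$. By (5) and Lemma 1, $\hat\nu(\ell)\le CF^{\gamma_0-\gamma}\hat f_{\gamma,2h}(\ell)$ for $\ell\ge F$. It therefore suffices to show that

$$\sum_{E,E'\in\mathcal F'}\iint\frac{W_E(\phi)\overline{W_{E'}(\phi')}}{\big(\cosh2h-\langle s_E(\phi),s_{E'}(\phi')\rangle\big)^\gamma}\,d\phi\,d\phi'\le CF^{\gamma-1}\|\xi\|^2. \tag{22}$$

Put $\eta=h-1/F\ge h/2$. Continue the integrand analytically, and shift $\phi$ to $\phi+i\eta$ and $\phi'$ to $\phi'-i\eta$. The vector

$$s_E(\phi+i\eta)=s_E(\phi)\cosh\eta+i\,\dot s_E(\phi)\sinh\eta$$

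has squared Hermitian norm $\cosh2\eta$. So the bilinear product in the denominator has modulus at most $\cosh2\eta<\cosh2h$ throughout the shift, and no pole is crossed.

The shifted weights are $\sum_\ell\xi_{E,\ell}e^{\ell/F}e^{i\ell\phi}$ and their conjugates. Their squared $L^2$ norms sum to at most $C\|\xi\|^2$.

Define unit vectors $z_E(\phi)=s_E(\phi+i\eta)/\sqrt{\cosh2\eta}$. Write $z=z_E(\phi)$ and $z'=z_{E'}(\phi')$. Since $\operatorname{Re}(1-z^*z')\ge0$, the base of the shifted denominator has modulus

$$|\cosh2h-z^*z'\cosh2\eta|\ge c\big(F^{-1}+|1-z^*z'|\big).$$

By Schur's test, (22) follows if, for each such $z$,

$$\sum_{E'\in\mathcal F'}\int_0^{2\pi}\big(F^{-1}+|1-z^*z_{E'}(\phi')|\big)^{-\gamma}d\phi'\le CF^{\gamma-1}. \tag{23}$$

For $t\ge1/F$, let $\Omega_t$ be the set of $(E',\phi')$ with $|1-z^*z'|\le t$. We claim that its total length is at most $Ct(tF)^{d^2}$.

On $\Omega_t$, we have $\|z-z'\|\le\sqrt{2t}$. The real and imaginary parts of $z'$, rescaled by bounded factors that depend only on $\eta$, form an orthonormal basis of $E'$. The same holds for $z$ and $E$, so $\|\Pi_E-\Pi_{E'}\|\le C\sqrt t$. The projections are $F^{-1/2}$-separated by Lemma 3(a). A volume bound in the space of $d\times d$ matrices shows that at most $C(tF)^{d^2}$ circles meet $\Omega_t$.

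Fix one of these circles. The function $\phi'\mapsto\operatorname{Im}(z^*z_{E'}(\phi'))$ is a linear combination of $\cos\phi'$ and $\sin\phi'$. Direct calculation gives $z'^*\dot z'=-i\tanh2\eta$. So at a point of $\Omega_t$, the derivative of this function is $-\tanh2\eta+O(\sqrt t)$.

For $t$ below a small constant, the amplitude of the function is therefore at least $c$. Its absolute value is at most $t$ on $\Omega_t$, so the circle contributes length at most $Ct$. For larger $t$ the same bound is trivial. This proves the claim.

Summing over the scales $t=2^j/F$ bounds the left side of (23) by

$$C\sum_{j\ge0}(2^j/F)^{1-\gamma}\,2^{jd^2}\le CF^{\gamma-1}.$$

This proves (23), and hence (17). □
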